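# Two-Sided Rounding: Squaring the Generalization Rate of Quantization under Rank and Moment Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Post-training quantization rounds the weights of a network using $m$ calibration samples. Chee et al. (2025) studied how such a rounding generalizes when the gradients satisfy a fourth-moment condition and their covariance eigenvalues decay like $k^{-\alpha}$, $\alpha>1$. Up to logarithms, they obtained mean squared first-order error $m^{-\min\{1/2,\alpha-1\}}$. Under these assumptions alone, no algorithm can improve on $m^{1-\alpha}$.

We add the condition that the gradient of each $N\times N$ layer on a single sample has rank at most $r$. Multilayer perceptrons satisfy it with $r=1$. The optimal rate is then $m^{2(1-\alpha)}$, so $m$ samples do the work of $m^2$. We attain this rate in polynomial time while rounding all but a $4mr/N$ fraction of the weights. After a random Hadamard transform we attain it with every weight rounded, provided $\alpha<2$ and $m\le N/r$. For a rank-one layer with $n$ weights and $\alpha<2$, just $\sqrt n$ samples therefore achieve the worst-case error of unlimited data, up to a constant.

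For smooth multilayer perceptrons whose forward and backward signals have norms bounded below, we also bound the change in the true loss, without linearization.

## 1 Introduction

Large networks are routinely compressed by moving each weight to a nearby point of a coarse grid. The best methods coordinate these moves using a small calibration set. There are far more weights than samples, so fitting the calibration set is easy. The difficulty is to control the rounded model on new inputs.

Let $f(W;s)$ be the loss of weights $W\in\mathbb R^n$ on input $s$, and let $G=\nabla_W f(W;s)$. Replacing $W$ by $\hat W$ changes the loss by about $\langle G,\hat W-W\rangle$. The analysis behind DiscQuant (Chee et al., 2025) makes $\hat W-W$ orthogonal to $m$ sampled gradients and random in the other directions. Under a fourth-moment condition and eigenvalue decay $k^{-\alpha}$, it rounds all but $O(m)$ weights with mean squared first-order error $O(m^{-\min\{1/2,\alpha-1\}}\log^2 n)$.

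In that analysis each sample supplies one constraint. Even the best $m$ constraints leave all eigenvalues after the $m$-th unaccounted for, and these can sum to order $m^{1-\alpha}$. For unstructured gradients this barrier applies to every algorithm (Theorem 5.1).

The gradient of a layer does have structure. In a multilayer perceptron it equals $ba^T$, where $a$ is the layer's input and $b$ is the backpropagated signal. We can therefore ask the layer's error $E$ to satisfy both $Ea=0$ and $b^TE=0$, rather than just $b^TEa=0$. This squares the value of the calibration set, even when $a$ and $b$ are dependent.

**Theorem 1.1 (Informal).** *Assume the moment and decay conditions of Chee et al., and suppose that each $N\times N$ layer has sample gradients of rank at most $r$. From $m$ samples one can round all but a $4mr/N$ fraction of the weights with mean squared first-order error $O(m^{2(1-\alpha)})$. If $\alpha<2$ and $m\le N/r$, one can round all the weights with this error after a random Hadamard transform. No algorithm that rounds at least half of the weights has a better worst-case rate.*

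The proof rests on one inequality (Lemma 3.4). Suppose the gradients lie close to a $k$-dimensional space. Projecting out one sampled gradient may remove only a $1/k$ fraction of their energy. Under the moment condition, projecting out its row and column spaces removes a fraction of order at least $1/\sqrt k$.

Our contributions are as follows. All the upper bounds assume the moment condition.

- **A squared rate.** For any spectrum, $O(\sqrt k\log(1/\varepsilon))$ samples bring the error of a partial rounding down to the eigenvalue tail beyond $k$, plus an $\varepsilon$ fraction of the trace (Theorem 3.6). Approximately low rank suffices, at an additive cost (Theorem 3.7).
- **Full rounding.** After a random Hadamard transform we round every weight (Theorem 4.1). For a rank-one layer with any spectrum, $\sqrt n$ samples match the standard guarantee for rounding with the exact $n\times n$ covariance, up to logarithms (Corollary 4.2).
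- **The true loss.** Under smoothness and signal-norm assumptions, the Taylor remainder of a multilayer perceptron obeys the same rate as the linear term (Theorem 4.3).
- **Lower bounds.** The squared rate is optimal. It is unattainable without a rank condition, and unattainable from activations alone (Theorem 5.1).

The gain requires $r$ to be small compared with $N$. A layer shared by $r$ tokens has gradients of rank at most $r$, so for long sequences only Theorem 3.7 may be informative. We report no experiments.

## 2 Related Work

### 2.1 Quantization Grids

We take the grid as given. Section 4 uses incoherence processing, introduced by Chee et al. (2023), in the randomized Hadamard form of Tseng et al. (2024).

### 2.2 Rounding

GPTQ (Frantar et al., 2023) rounds a layer using only its input activations. Zhang et al. (2025) bound its calibration error. George and Saab (2026) bound its population error in terms of a regularized empirical error.

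Using both sides of a layer is an established idea. Kronecker approximations of the Fisher matrix are the basis of K-FAC (Martens and Grosse, 2015). Two-sided rounding with Kronecker factors is developed by Tseng et al. (2025), Birnick and Saab (2026a,b), and Chen et al. (2026), and our fast variant uses their recursion. Those guarantees depend on the chosen factors or on how well they represent the Hessian. Our contribution is a choice of factors from few samples, with a population guarantee in terms of the spectrum of the full covariance. We know of no earlier proof of the squared rate.

### 2.3 Discrepancy Theory and Sampling

Chee et al. (2025) build on the walk of Lovett and Meka (2012). We use two later tools: sub-isotropic steps (Bansal and Garg, 2017; Bansal, 2019) and the Gram–Schmidt walk (Bansal et al., 2018). Harshaw et al. (2024) also use the latter to shape a covariance matrix.

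Tracking the energy removed by each sample follows the analysis of adaptive sampling (Deshpande et al., 2006). There, and in randomized range finding (Halko et al., 2011), reaching the tail beyond $k$ takes at least order $k$ samples in general. Errors that factor into a forward residual times an adjoint residual are familiar in numerical analysis (Becker and Rannacher, 2001). Lemma 3.4 uses the fourth moment method (Berger, 1997).

## 3 Connections to Discrepancy Theory

The network has $L$ weight matrices of size $N\times N$, so $n=LN^2$. We arrange them as the blocks $W_\ell$ of a block-diagonal matrix $W$. The gradient $G$ and the error $E=\hat W-W$ have the same shape. Unmarked norms are Euclidean or Frobenius. Let $\Sigma=\mathbb E[\operatorname{vec}(G)\operatorname{vec}(G)^T]$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and define
$$T_k=\sum_{i>k}\lambda_i,\qquad \operatorname{err}(\hat W)=\mathbb E_G\langle G,E\rangle^2 .$$
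Expectations of $\operatorname{err}$ are over the independent calibration samples and the algorithm's randomness.

Each weight lies between two grid points at distance at most $\delta$. The product of these intervals is the *box*, and a weight is *rounded* when it sits at an endpoint. As usual, running times ignore numerical precision.

Following O'Donnell (2014) and Chee et al. (2025), call $G$ **$\beta$-reasonable**, where $\beta\ge1$, if
$$\mathbb E\langle G,\Theta\rangle^4\le\beta\,(\mathbb E\langle G,\Theta\rangle^2)^2\quad\text{for all }\Theta .$$
For example, a gradient that is a degree-$D$ polynomial of a Gaussian input is $9^D$-reasonable. Every linear image $H$ of a $\beta$-reasonable $G$ is $\beta$-reasonable. Minkowski's inequality, applied to the squared coordinates of $H$, gives
$$\mathbb E\|H\|^4\le\beta\,(\mathbb E\|H\|^2)^2. \tag{1}$$

We say that $G$ has **$(\alpha,\tau)$-decay**, where $\alpha>1$, if $T_k\le\tau(k+1)^{1-\alpha}$ for all $k\ge0$. The assumption $\lambda_k\le\lambda k^{-\alpha}$ implies this with $\tau=\lambda\alpha/(\alpha-1)$.

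We say that $G$ has **layer rank $r$** if every block $G_\ell$ has rank at most $r$ almost surely. This is a condition on individual samples, and $\Sigma$ may still have full rank.

Given samples $G^{(1)},\dots,G^{(m)}$, let $P$ be the orthogonal projection onto their common kernel. Let $Q$ be the corresponding projection for their transposes. Both are block-diagonal. We will impose $E=QEP$, which raises two questions.

**Question 3.1.** *Can we round most weights subject to $E=QEP$, without concentrating the error in any direction?*

**Question 3.2.** *How large is the remaining part $QGP$ of a new gradient?*

### 3.1 Bounding the Rounding Noise (Question 3.1)

Known techniques answer the first question. We give the proof in Appendix A.1.

**Lemma 3.3 (Derived from Bansal, 2019).** *Let $\mathcal V$ be a subspace of codimension $q$, with orthogonal projection $\Pi_{\mathcal V}$. In polynomial time one can sample a point of the box with at most $2q$ unrounded coordinates, whose error $e$ satisfies*
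$$e\in\mathcal V,\qquad \mathbb Ee=0,\qquad \mathbb E\,ee^T\preceq\delta^2\Pi_{\mathcal V}.$$

### 3.2 Bounding Generalization Error (Question 3.2)

The next lemma needs no assumption on rank.

**Lemma 3.4.** *Let $G,G'$ be independent copies of a $\beta$-reasonable random matrix. Let $C'$ and $R'$ be the orthogonal projections onto the column and row spaces of $G'$. For every $k\ge1$,*
$$\mathbb E\|C'G\|^2\cdot\mathbb E\|GR'\|^2\ \ge\ \frac{\operatorname{tr}(\Sigma^2)}{\beta^2}\ \ge\ \frac{(\operatorname{tr}\Sigma-T_k)^2}{\beta^2k}.$$

*Proof.* Assume $\Sigma\ne0$. Let $R$ project onto the row space of $G$, and put $Z=\langle G,G'\rangle$. Since $G=GR$ and $G'=C'G'$,
$$Z=\langle GR,C'G'\rangle=\langle C'G,G'R\rangle. \tag{2}$$
Cauchy–Schwarz and the symmetry between $G$ and $G'$ give
$$(\mathbb E|Z|)^2\le\mathbb E\|C'G\|^2\cdot\mathbb E\|GR'\|^2.$$

We now bound $\mathbb E|Z|$ from below. We have $\mathbb EZ^2=\operatorname{tr}(\Sigma^2)$. Conditioning on $G'$ and then using (1),
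$$\mathbb EZ^4\le\beta\,\mathbb E\|\Sigma^{1/2}\operatorname{vec}G'\|^4\le\beta^2\big(\operatorname{tr}(\Sigma^2)\big)^2.$$
Hölder's inequality gives $(\mathbb E|Z|)^2\ge(\mathbb EZ^2)^3/\mathbb EZ^4\ge\operatorname{tr}(\Sigma^2)/\beta^2$. Finally, $\operatorname{tr}(\Sigma^2)\ge(\lambda_1+\dots+\lambda_k)^2/k$. ∎

To iterate the lemma, fix orthogonal projections $P,Q$ and write $t=t(Q,P)=\mathbb E_G\|QGP\|^2$. Draw a new sample $G'$. Let $P^+$ project onto $\operatorname{range}P\cap\ker G'$, and let $Q^+$ project onto $\operatorname{range}Q\cap\ker G'^T$. We claim that
$$\big(t-\mathbb E\,t(Q^+,P)\big)\big(t-\mathbb E\,t(Q,P^+)\big)\ \ge\ \frac{(t-T_k)_+^2}{\beta^2k}. \tag{3}$$

Indeed, $H=QGP$ is $\beta$-reasonable. Its eigenvalue tail is at most $T_k$, because $T_k$ is the least mean squared distance to a subspace of dimension at most $k$, and $G\mapsto QGP$ is a linear contraction.

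Let $C',R'$ be the column and row projections of $QG'P$. The range of $R'$ lies in the range of $P$ and is orthogonal to that of $P^+$. Hence $P^++R'\preceq P$, and the second factor in (3) is at least $\mathbb E\|HR'\|^2$. Likewise the first factor is at least $\mathbb E\|C'H\|^2$. Lemma 3.4 applied to $H$ proves (3).

Inequality (3) also allows different sample sizes on the two sides. The effective sample size is then their product.

**Proposition 3.5.** *Let $G$ be $\beta$-reasonable with $(\alpha,\tau)$-decay. Build $Q_i$ from the first $i$ samples of one sequence and $P_j$ from the first $j$ samples of an independent sequence, with $Q_0=P_0=I$. For all $i,j\ge0$,*
$$\mathbb E\|Q_iGP_j\|^2\le C_0\,\tau\,\big((i+1)(j+1)\big)^{1-\alpha},\qquad C_0=2\big(8\lceil2\alpha\rceil\beta\big)^{2(\alpha-1)}.$$

We defer the proof to Appendix B.1 and turn to the main theorem.

**Theorem 3.6.** *Let $G$ be $\beta$-reasonable with layer rank $r$. Given $m\ge1$ samples, a randomized polynomial-time algorithm finds $\hat W$ in the box with at most $4mrN$ unrounded weights per layer, such that for every $k\ge1$,*
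$$\mathbb E\operatorname{err}(\hat W)\le\delta^2\Big(T_k+e^{-m/(\beta\sqrt k)}\operatorname{tr}\Sigma\Big).$$
*If $G$ also has $(\alpha,\tau)$-decay, then*
$$\mathbb E\operatorname{err}(\hat W)\lesssim_{\alpha,\beta}\delta^2\tau\,m^{2(1-\alpha)}.$$

*Proof.* Build $P$ and $Q$ from all $m$ samples. Each of their blocks has corank at most $mr$, so the subspace $\{E_\ell:E_\ell=Q_\ell E_\ell P_\ell\}$ has codimension at most $2mrN$. Apply Lemma 3.3 independently in each layer. This gives the stated number of unrounded weights and
$$\mathbb E\operatorname{err}(\hat W)\le\delta^2t_m,\qquad t_m:=\mathbb E\|QGP\|^2.$$

At least one factor in (3) is at least $(t-T_k)/(\beta\sqrt k)$. Updating both projections removes at least as much energy as updating either one. Taking expectations,
$$t_{j+1}-T_k\le\Big(1-\frac1{\beta\sqrt k}\Big)(t_j-T_k).$$
Since $t_0=\operatorname{tr}\Sigma$, the first bound follows.

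For the second bound, use disjoint sets of $\lfloor m/2\rfloor$ samples for $P$ and $Q$. This can only enlarge the projections, so Proposition 3.5 bounds $t_m$. ∎

The bound on $t_m$ needs the moment condition. If $G$ is uniform on $k$ distinct diagonal matrix units, then $T_k=0$ but $t_m=(1-1/k)^m$.

Exact low rank, on the other hand, can be relaxed. Write $s_i$ for the $i$-th singular value, and let
$$\varepsilon_r=\mathbb E\sum_\ell\sum_{i>r}s_i(G_\ell)^2.$$

**Theorem 3.7.** *Let $G$ be $\beta$-reasonable, of any rank, and choose an integer $r\ge1$. Given $m$ samples, a randomized polynomial-time algorithm finds $\hat W$ in the box with at most $4mrN$ unrounded weights per layer, such that for every $k\ge1$,*
$$\mathbb E\operatorname{err}(\hat W)\le\delta^2\Big(2T_k+4\varepsilon_r+e^{-m/(128\beta^{3/2}\sqrt k)}\operatorname{tr}\Sigma\Big).$$

The proof is in Appendix B.2.

## 4 Two-Sided Rounding: Algorithm

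Theorem 3.6 leaves more weights unrounded than the $O(m)$ of Chee et al. We now round all of them. Some preprocessing is necessary, because the loss might depend on a single weight that lies midway between grid points.

Let $N$ be a power of two. A *random Hadamard matrix* is the normalized Hadamard matrix times a diagonal matrix of independent random signs. We round $U_\ell W_\ell V_\ell^T$, where all $U_\ell,V_\ell$ are independent random Hadamard matrices. A layer's grid may depend on its own transformed weights, and must enclose each of them in an interval of length at most $\delta$. We report $\hat W$ in the original coordinates.

The algorithm replaces the projections $P,Q$ by positive definite matrices $X,Y$. Directions found by the earliest samples receive the least noise.

> **Two-Sided Rounding Algorithm**
>
> **Input:** weights $W$, parameters $\alpha$ and $r$, and $m\ge2$ sample gradients.
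>
> 1. Let $J$ be the largest integer with $2(2^J-1)\le m$. From two disjoint sample sequences, form $P^{(j)}=P_{2^j-1}$ and $Q^{(j)}=Q_{2^j-1}$ for $0\le j\le J$.
> 2. Set $S=\sum_{j<J}2^{j(1-\alpha/2)}$ and $x_J=1$. For $j<J$, set $x_j=\min\{1,\ 2^{j\alpha/2}(rS+\log N)/N\}$.
> 3. Set $X=P^{(J)}+\sum_{j<J}x_j(P^{(j)}-P^{(j+1)})$. Define $Y$ in the same way from the $Q^{(j)}$.
> 4. Independently in each layer, round $U_\ell W_\ell V_\ell^T$ by the Gram–Schmidt walk (Lemma A.1), using the Kronecker product of $U_\ell Y_\ell^{-1}U_\ell^T$ and $V_\ell X_\ell^{-1}V_\ell^T$.

On the unbounded grid $\delta\mathbb Z$, step 4 can be replaced by stochastic two-sided GPTQ. That step takes $O(N^3)$ time and $O(N^2)$ memory per layer, though its output may leave the box. All results in this section hold for both versions.

Define
$$\Phi=\begin{cases}m^{1-\alpha}&\text{if }1<\alpha<2,\\[2pt] m^{1-\alpha}+r(\log N)^2/N&\text{if }\alpha\ge2.\end{cases}$$

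**Theorem 4.1.** *Let $G$ be $\beta$-reasonable with layer rank $r$ and $(\alpha,\tau)$-decay, and let $2\le m\le N/r$. The algorithm rounds every transformed weight, and*
$$\mathbb E\operatorname{err}(\hat W)\lesssim_\alpha C_0\,\delta^2\tau\,\Phi^2 .$$

*Proof.* Appendix A.2 shows that, given the samples, the errors $E_\ell$ are independent and centered, with
$$\mathbb E\langle\Theta,E_\ell\rangle^2\le\sigma^2\operatorname{tr}(\Theta^TY_\ell\Theta X_\ell)\quad\text{for all }\Theta,\qquad\sigma^2=490\,\delta^2. \tag{4}$$
We have $X\preceq\sum_{j\le J}x_jP^{(j)}$ and $Y\preceq\sum_{j\le J}x_jQ^{(j)}$. By Proposition 3.5,
$$\mathbb E\operatorname{err}(\hat W)\le\sigma^2\sum_{i,j\le J}x_ix_j\,\mathbb E\|Q^{(i)}GP^{(j)}\|^2\le\sigma^2C_0\tau\Big(\sum_{j\le J}x_j2^{j(1-\alpha)}\Big)^2.$$
It remains to check that
$$\sum_{j\le J}x_j2^{j(1-\alpha)}\le2^{J(1-\alpha)}+\frac{S(rS+\log N)}N\lesssim_\alpha\Phi. \tag{5}$$
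The first inequality follows from the definition of $x_j$. For the second, note that $m/4\le2^J\le m$. If $\alpha\ge2$, then $S\le J\lesssim\log N$. If $\alpha<2$, then $S\lesssim_\alpha m^{1-\alpha/2}$, and we use $rm\le N$ and $m^{\alpha/2}\log N\lesssim_\alpha N$. ∎

The case $\alpha=2$ yields a statement about every spectrum.

**Corollary 4.2.** *Consider one layer with $n=N^2$ weights and a $\beta$-reasonable gradient of rank at most $r\le N/2$. With $\lfloor N/r\rfloor$ samples and parameter $\alpha=2$, the algorithm achieves*
$$\mathbb E\operatorname{err}(\hat W)\lesssim\beta^2r^2(\log N)^4\cdot\delta^2\,\frac{(\operatorname{tr}\Sigma^{1/2})^2}{n}.$$

*Proof.* We have $T_k\le\lambda_{k+1}^{1/2}\operatorname{tr}\Sigma^{1/2}\le(\operatorname{tr}\Sigma^{1/2})^2/(k+1)$. Apply Theorem 4.1 with $\tau=(\operatorname{tr}\Sigma^{1/2})^2$. ∎

The quantity $\delta^2(\operatorname{tr}\Sigma^{1/2})^2/n$ is the usual guarantee for adaptive rounding when $\Sigma$ is known and incoherent (Chee et al., 2023). It also limits what Lemma A.1 can certify with any $n\times n$ matrix $\Gamma$, since $\operatorname{tr}(\Sigma\Gamma^{-1})\operatorname{tr}\Gamma\ge(\operatorname{tr}\Sigma^{1/2})^2$. The corollary does not require $\Sigma$ to be close to a Kronecker product.

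We next remove the linearization. Consider a multilayer perceptron
$$z_\ell=W_\ell a_\ell,\qquad a_{\ell+1}=\phi_\ell(z_\ell)\quad(1\le\ell\le L),\qquad f=a_{L+1}\in\mathbb R,$$
where $a_1$ and the differentiable maps $\phi_\ell$ may depend on $s$. At the original weights, put $c_\ell=\partial f/\partial a_\ell$ and $b_\ell=\partial f/\partial z_\ell$. Then $G_\ell=b_\ell a_\ell^T$.

**Theorem 4.3.** *For such a network, assume the hypotheses of Theorem 4.1 with $r=1$. Suppose also that, almost surely:*

1. *$\phi_1,\dots,\phi_{L-1}$ are $1$-Lipschitz;*
2. *each function $z\mapsto\langle c_{\ell+1},\phi_\ell(z)\rangle$ has a $\kappa$-Lipschitz gradient;*
3. *$\|a_\ell\|,\|b_\ell\|\ge\nu>0$ for all $\ell\le L$.*

*Let $\rho^2=\max_\ell\|W_\ell\|_{\rm op}^2+490\,\delta^2N$ and $\Lambda=\sum_{i=0}^{L-1}\rho^i$. Then*
$$\mathbb E\,|f(\hat W;s)-f(W;s)|\lesssim_{\alpha,\beta}\Big(\delta\sqrt\tau+\frac{\delta^2\tau\,(\Lambda\sqrt N+\kappa\Lambda^2N)}{\nu^2}\Big)\Phi .$$

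The proof is in Appendix C. The prefactor does not depend on $m$, so the grid need not be refined as the sample grows. Weights of size $N^{-1/2}$ stored with a fixed number of bits have $\delta\asymp N^{-1/2}$. In that case the explicit powers of $N$ are absorbed by $\delta^2$.

## 5 Lower Bounds

We consider one layer and allow arbitrary algorithms, including vector quantizers. Write $D=\mathbb E\|\hat W-W\|^2/n$ for the mean squared displacement of a weight.

**Theorem 5.1.** *Fix $\alpha>1$ and $m\ge1$. In each case below there is a prior, independent of $W$, over $9$-reasonable gradient distributions with $\lambda_k\le k^{-\alpha}$. The loss is linear in $W$, and the expectations include the prior.*

1. *The gradients have rank one, and every algorithm using $m$ samples has*
$$\mathbb E\operatorname{err}(\hat W)\ge4^{-\alpha}D\,\min\{m,N\}^{2(1-\alpha)}.$$
2. *The gradients have unrestricted rank, and every algorithm using $m$ samples has*
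$$\mathbb E\operatorname{err}(\hat W)\ge2^{-\alpha}D\,\min\{m,n\}^{1-\alpha}.$$
3. *The gradients have rank one, and every algorithm that sees only $W$ and the $m$ input activations has*
$$\mathbb E\operatorname{err}(\hat W)\ge2^{-\alpha}D\,\min\{m,N\}^{1-\alpha}.$$

*Proof.* Let $\Pi$ project onto a uniformly random subspace of $\mathbb R^p$ of dimension $d=\min\{2m,p\}$, and observe $m$ samples from $\mathcal N(0,\Pi)$. We claim that
$$d^{-\alpha}\,\mathbb E[\Pi\mid\text{samples}]\succeq\frac{2^{-\alpha}\min\{m,p\}^{1-\alpha}}{p}\,I. \tag{6}$$
If $2m\ge p$, then $\Pi=I$ and $p\le2\min\{m,p\}$, which gives (6). Otherwise, rotational invariance makes the subspace uniform among those containing the samples. If $\Pi_0$ projects onto their span, then
$$\mathbb E[\Pi\mid\text{samples}]=\Pi_0+\frac m{p-m}(I-\Pi_0)\succeq\frac mp\,I,$$
which again gives (6).

In all three cases, $E$ is conditionally independent of the hidden parameters given the algorithm's observations.

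For case 1, take two independent projections $\Pi,\Pi'$ with $p=N$. A sample consists of independent vectors $a\sim\mathcal N(0,d^{-\alpha}\Pi)$ and $b\sim\mathcal N(0,d^{-\alpha}\Pi')$, and the loss is $b^TWa$. The gradient $ba^T$ is $9$-reasonable, by conditioning on $a$ and using (1). Its covariance has $d^2$ nonzero eigenvalues, each equal to $(d^2)^{-\alpha}$. Moreover,
$$\operatorname{err}(\hat W)=d^{-2\alpha}\operatorname{tr}(E^T\Pi'E\Pi).$$
The projections remain independent given the samples, so we can apply (6) to each.

For case 2, take $p=n$, $\operatorname{vec}G\sim\mathcal N(0,d^{-\alpha}\Pi)$ and loss $\langle G,W\rangle$. Apply (6) once.

For case 3, draw $a$ as in case 1. Let $b$ be a single uniformly random unit vector, shared by all samples. The algorithm does not see $b$, and $\mathbb E\,bb^T=I/N$. Apply (6) with $p=N$. ∎

If all weights lie at midpoints of a grid of spacing $\delta$ and at least half are rounded, then $D\ge\delta^2/8$. The rate in Theorem 3.6 is therefore optimal for $m\le N/(8r)$. Case 2 shows that leaving more weights unrounded does not by itself explain the gain.

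If $W$ has independent centered Gaussian entries of standard deviation $\omega\ge\delta$, so does its Hadamard transform. Any rounding to $\delta\mathbb Z$ then has $D\gtrsim\delta^2$, so Theorem 4.1 is optimal for $\alpha<2$. When $r=1$, it reaches error of order $\delta^2n^{1-\alpha}$ with $\sqrt n$ samples, and further samples cannot improve this in the worst case.

For the same Gaussian weights, Shannon's rate–distortion bound gives $D\ge\omega^24^{-B}$ for every code with $B$ bits per weight. Changing the quantizer therefore cannot improve the exponent of $m$.

## A Rounding with Controlled Covariance

### A.1 Proof of Lemma 3.3

We use the following case of Theorem 2.5 in Bansal (2019). For every subspace of $\mathbb R^p$ of codimension at most $p/2$, there is a nonzero $M\succeq0$ with range in that subspace and $M\preceq4\operatorname{diag}(M)$. Such a matrix can be found by semidefinite programming.

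Start at the original weights. While more than $2q$ coordinates are unrounded, apply this result to the vectors of $\mathcal V$ supported on those coordinates. Write $M=\sum_iv_iv_i^T$ with all $v_i\ne0$. Let $s_i^\pm>0$ be the largest steps along $\pm v_i$ that stay in the box.

Choose $i$ with probability proportional to $1/(s_i^+s_i^-)$. Move by $s_i^+v_i$ with probability $s_i^-/(s_i^++s_i^-)$, and by $-s_i^-v_i$ otherwise. This step is centered, has covariance proportional to $M$, and rounds at least one new coordinate.

The process therefore ends after at most as many steps as there are coordinates. Martingale increments are uncorrelated, so summing their covariances gives
$$\mathbb E\,ee^T\preceq4\operatorname{diag}(\mathbb E\,ee^T)\preceq\delta^2I.$$
The last inequality holds because a variable confined to an interval of length $\delta$ has variance at most $\delta^2/4$. Since $e\in\mathcal V$, multiplying by $\Pi_{\mathcal V}$ on both sides finishes the proof. ∎

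### A.2 Proof of (4)

Bansal et al. (2018) prove the following. Given vectors $v_j$ of norm at most $1$ and $y\in[-1,1]^p$, one can sample $\chi\in\{\pm1\}^p$ in polynomial time so that $Z=\sum_j(\chi_j-y_j)v_j$ satisfies $\mathbb Ee^{\langle\theta,Z\rangle}\le e^{20\|\theta\|^2}$ for all $\theta$. In particular, $\mathbb EZ=0$ and $\mathbb EZZ^T\preceq40I$.

**Lemma A.1.** *If $\Gamma\succ0$ has diagonal entries at most $\mu$, one can sample a vertex of the box in polynomial time whose error satisfies $\mathbb Ee=0$ and $\mathbb E\,ee^T\preceq10\mu\delta^2\Gamma^{-1}$.*

*Proof.* Identify the $j$-th interval, of length $\delta_j$, with $[-1,1]$, and let $y$ represent the weights. Take $v_j$ to be the $j$-th column of $\Gamma^{1/2}$ times $\delta_j/(\delta\sqrt\mu)$. Then $\|v_j\|\le1$ and $Z=2\Gamma^{1/2}e/(\delta\sqrt\mu)$. ∎

Fix the samples and a layer, and drop the index $\ell$. Let $\mu_X$ and $\mu_Y$ be the largest diagonal entries of $VX^{-1}V^T$ and $UY^{-1}U^T$. Given $U$ and $V$, Lemma A.1 yields a centered error with
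$$\mathbb E\big[\langle\Theta,E\rangle^2\mid U,V\big]\le10\,\delta^2\mu_X\mu_Y\operatorname{tr}(\Theta^TY\Theta X). \tag{7}$$
The variables $\mu_X$ and $\mu_Y$ are independent, so (4) follows from the next claim.

**Claim I.** *$\mathbb E\mu_X\le7$ and $\mathbb E\mu_Y\le7$.*

*Proof.* Put $K=X^{-1}-I\succeq0$. Within one layer, $P^{(j)}-P^{(j+1)}$ has rank at most $r2^j$. The definition of $x_j$ therefore gives
$$\operatorname{tr}K\le N,\qquad\|K\|_{\rm op}\le N/\log N.$$
Each diagonal entry of $VKV^T$ has the form $\zeta^TK\zeta/N$, where $\zeta$ is a uniform sign vector. Let $g$ be a standard Gaussian vector and put $\theta=(\log N)/(4N)$. Then
$$\mathbb Ee^{\theta\zeta^TK\zeta}=\mathbb Ee^{\sqrt{2\theta}\langle K^{1/2}g,\zeta\rangle}\le\mathbb Ee^{\theta g^TKg}=\det(I-2\theta K)^{-1/2}\le e^{2\theta\operatorname{tr}K}\le\sqrt N,$$
where we used $2\theta\|K\|_{\rm op}\le1/2$. Summing over the $N$ diagonal entries and applying Jensen's inequality gives $\frac14(\log N)\,\mathbb E(\mu_X-1)\le\frac32\log N$. The argument for $Y$ is the same. ∎

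**The fast variant.** Work in the transformed coordinates. Factor $X^{-1}=A^TD_XA$ and $Y^{-1}=B^TD_YB$, where $A,B$ are unit lower triangular and $D_X,D_Y$ are positive diagonal. Since $(D_X)_{jj}\le(X^{-1})_{jj}\le\mu_X$, we have $A^{-1}A^{-T}\preceq\mu_XX$. Similarly, $B^{-1}B^{-T}\preceq\mu_YY$.

Put $\eta=BEA^T$. In lexicographic order, $\eta_{pq}=E_{pq}+h_{pq}$, where $h_{pq}$ depends only on earlier entries of $E$. Choose $\hat W_{pq}$ by rounding $W_{pq}-h_{pq}$ without bias to a neighboring point of $\delta\mathbb Z$. The $\eta_{pq}$ are then martingale differences of variance at most $\delta^2/4$. Hence $E$ is centered, and
$$\mathbb E\langle\Theta,E\rangle^2\le\tfrac{\delta^2}4\|B^{-T}\Theta A^{-1}\|^2\le\tfrac{\delta^2}4\mu_X\mu_Y\operatorname{tr}(\Theta^TY\Theta X),$$
which implies (7). Each row takes $O(N^2)$ operations.

## B Analyzing the Two-Sided Residual

### B.1 Proof of Proposition 3.5

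Write $t(i,j)=\mathbb E\|Q_iGP_j\|^2$, which is nonincreasing in both arguments. Take square roots in (3), average over the earlier samples, and apply Cauchy–Schwarz. This gives
$$\big(t(i,j)-t(i+1,j)\big)\big(t(i,j)-t(i,j+1)\big)\ge\frac{(t(i,j)-T_k)_+^2}{\beta^2k}. \tag{8}$$

**Claim II.** *If the integers $p,q\ge0$ and $k\ge1$ satisfy $(p+1)(q+1)\ge16\beta^2k$, then*
$$t(i+p,j+q)\le\max\{2T_k,\ e^{-1}t(i,j)\}.$$

*Proof.* Suppose $t(i+p,j+q)>2T_k$. Then $t>2T_k$ throughout the rectangle from $(i,j)$ to $(i+p,j+q)$. At each of its points, let $\gamma_1,\gamma_2\in[0,1]$ be the relative decreases of $t$ in the two coordinate directions. By (8),
$$\gamma_1\gamma_2\ge\frac1{4\beta^2k}\ge\frac2{p+1}\cdot\frac2{q+1}.$$
So $\gamma_1\ge2/(p+1)$ or $\gamma_2\ge2/(q+1)$. The first alternative is impossible when $p=0$, and the second is impossible when $q=0$.

Starting at $(i,j)$, repeatedly step in a direction whose alternative holds. Stop upon making the $p$-th step in the first direction or the $q$-th step in the second. The path stays in the rectangle. In the first case $p\ge1$, and $t$ has been multiplied by at most $e^{-2p/(p+1)}\le e^{-1}$. The second case is symmetric. Monotonicity completes the proof. ∎

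Put $h=\lceil2\alpha\rceil$ and $K=64h^2\beta^2$. We prove
$$t(i,j)\le2\tau(M/K)^{1-\alpha}$$
by induction on $M=(i+1)(j+1)$. Let $k=\lfloor M/K\rfloor$, so that $T_k\le\tau(M/K)^{1-\alpha}$. If $k=0$, the bound follows from $t(i,j)\le T_0$.

Otherwise set $p=\lfloor i/(2h)\rfloor$ and $q=\lfloor j/(2h)\rfloor$. Then
$$(p+1)(q+1)\ge M/(4h^2)\ge16\beta^2k,$$
and in particular $(p,q)\ne(0,0)$. The point $(i',j')=(i-hp,\,j-hq)$ satisfies $M/4\le(i'+1)(j'+1)<M$. Apply Claim II $h$ times, followed by the induction hypothesis:
$$t(i,j)\le\max\Big\{2T_k,\ e^{-h}4^{\alpha-1}\cdot2\tau(M/K)^{1-\alpha}\Big\}.$$
Since $e^{-h}4^{\alpha-1}\le1$, the induction closes. ∎

### B.2 Proof of Theorem 3.7

Start with $P=Q=I$. For each new sample $G'$, form $QG'P$ and truncate each block to its top $r$ singular values. Subtract the column projection of the truncated matrix from $Q$, and its row projection from $P$. After $m$ samples each block of $P$ and $Q$ has corank at most $mr$. Apply Lemma 3.3 as in Theorem 3.6.

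We analyze one update. Let $H=QGP$ and $t=\mathbb E\|H\|^2$. Let $\bar H$ be the blockwise truncation of $H$, with column and row projections $C$ and $R$. Primes denote an independent copy. Projections do not increase singular values, so $\mathbb E\|H-\bar H\|^2\le\varepsilon_r$. The expected decrease of $t$ is at least
$$\gamma=\max\{\mathbb E\|C'H\|^2,\ \mathbb E\|HR'\|^2\}.$$

Let $\mathcal A$ be the event, determined by $H$, that both $\mathbb E_{H'}\|CH'\|^2$ and $\mathbb E_{H'}\|H'R\|^2$ are at most $32\beta\gamma$. Markov's inequality gives $\Pr(\mathcal A^c)\le1/(16\beta)$. Set $Z=\bar H\mathbf 1_{\mathcal A}$. By Cauchy–Schwarz and (1),
$$\mathbb E\|H-Z\|^2\le\varepsilon_r+\mathbb E\big[\|H\|^2\mathbf 1_{\mathcal A^c}\big]\le\varepsilon_r+t/4.$$

Identity (2), together with $\bar H=HR$ and $\bar H'=C'H'$, gives $|\langle\bar H,\bar H'\rangle|\le\|C'H\|\,\|H'R\|$. Using (1) conditionally in each factor,
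$$\mathbb E\langle Z,Z'\rangle^2\le\big(\mathbb E[\|C'H\|^4\mathbf 1_{\mathcal A'}]\big)^{1/2}\big(\mathbb E[\|H'R\|^4\mathbf 1_{\mathcal A}]\big)^{1/2}\le\beta(32\beta\gamma)^2.$$
The left side is the squared Frobenius norm of the second-moment matrix of $Z$. Hence every orthogonal projection $\Pi$ of rank at most $k$ on the space of matrices satisfies $\mathbb E\|\Pi Z\|^2\le32\beta^{3/2}\sqrt k\,\gamma$.

Take $\Pi$ to project onto the top $k$ eigenvectors of the second-moment matrix of $H$. Then
$$t-T_k\le\mathbb E\|\Pi H\|^2\le2\,\mathbb E\|\Pi Z\|^2+2\,\mathbb E\|H-Z\|^2\le64\beta^{3/2}\sqrt k\,\gamma+2\varepsilon_r+t/2.$$
Thus
$$\gamma\ge\frac{t-2T_k-4\varepsilon_r}{128\beta^{3/2}\sqrt k}.$$
Taking expectations and iterating $m$ times from $t=\operatorname{tr}\Sigma$ proves the theorem. ∎

## C The Taylor Remainder

We prove Theorem 4.3. Let $\Delta a_\ell$, $\Delta z_\ell$ and $\Delta f$ denote the changes caused by rounding. Then $\Delta a_1=0$ and
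$$\Delta z_\ell=E_\ell a_\ell+(W_\ell+E_\ell)\Delta a_\ell.$$
Backpropagation gives $b_\ell=D\phi_\ell(z_\ell)^Tc_{\ell+1}$, $c_\ell=W_\ell^Tb_\ell$ and $c_{L+1}=1$. By assumption 2,
$$\langle c_{\ell+1},\Delta a_{\ell+1}\rangle=\langle c_\ell,\Delta a_\ell\rangle+\langle G_\ell,E_\ell\rangle+b_\ell^TE_\ell\Delta a_\ell+\xi_\ell,\qquad|\xi_\ell|\le\tfrac\kappa2\|\Delta z_\ell\|^2.$$
Summing over the layers,
$$\Delta f=\langle G,E\rangle+\sum_\ell\big(b_\ell^TE_\ell\Delta a_\ell+\xi_\ell\big). \tag{9}$$

Condition on the calibration samples and the test input. Define nonnegative numbers by
$$u_\ell^2=a_\ell^TX_\ell a_\ell,\qquad v_\ell^2=b_\ell^TY_\ell b_\ell,\qquad d_\ell^2=\mathbb E\|\Delta z_\ell\|^2,\qquad d_0=0.$$
Since $X,Y\preceq I$, inequality (4) implies that every fixed vector $h$ satisfies
$$\mathbb E\|E_\ell h\|^2\le\sigma^2N\,h^TX_\ell h,\qquad\mathbb E\|(W_\ell+E_\ell)h\|^2\le\rho^2\|h\|^2,\qquad\mathbb E(b_\ell^TE_\ell h)^2\le\sigma^2v_\ell^2\|h\|^2.$$

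The vector $\Delta a_\ell$ depends only on earlier layers, so it is independent of $E_\ell$. By assumption 1, $\mathbb E\|\Delta a_\ell\|^2\le d_{\ell-1}^2$. Therefore
$$d_\ell\le\sigma\sqrt N\,u_\ell+\rho\,d_{\ell-1},\qquad\mathbb E|b_\ell^TE_\ell\Delta a_\ell|\le\sigma v_\ell d_{\ell-1}.$$
Unrolling the first inequality gives $\|d\|\le\Lambda\sigma\sqrt N\|u\|$. Substituting into (9),
$$\mathbb E\,|\Delta f-\langle G,E\rangle|\le\sigma^2\Lambda\sqrt N\,\|u\|\|v\|+\tfrac\kappa2\sigma^2\Lambda^2N\|u\|^2. \tag{10}$$

Assumption 3 gives $\|u\|^2\le\nu^{-2}\|GX^{1/2}\|^2$. We now average over the samples and the test input. By Proposition 3.5 with $i=0$, and by (5),
$$\mathbb E\|u\|^2\le\nu^{-2}\sum_{j\le J}x_j\,\mathbb E\|GP^{(j)}\|^2\lesssim_{\alpha,\beta}\nu^{-2}\tau\Phi.$$
The same bound holds for $\mathbb E\|v\|^2$. By Cauchy–Schwarz, the average of (10) is bounded by the second term in the theorem. Theorem 4.1 gives $\mathbb E|\langle G,E\rangle|\lesssim_{\alpha,\beta}\delta\sqrt\tau\,\Phi$, which is the first term. ∎
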